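# A MINIMAX OPTIMAL REAL-TIME ITERATION SCHEME FOR OPTIMAL FEEDBACK CONTROL ON SHRINKING HORIZONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real-time iteration on a shrinking horizon linearizes once per sample and must then apply one control irrevocably. We ask how small the loss of optimality of such a scheme can be. The question is answered exactly for strictly convex linear-quadratic problems without inequality constraints or later disturbances, given one gradient evaluation per sample and a Hessian approximation of known relative accuracy $\kappa<1$. A scalar recursion describes the losses that can be forced on every deterministic scheme when the control dimension is at least $2N+2$, where $N$ is the horizon. A new adaptive scheme matches these bounds. Over all control dimensions it is minimax optimal simultaneously for every criterion that is monotone in the achieved cost reduction and in the losses remaining at the individual samples. It improves the contraction rate from $\kappa$ to $\kappa/(1+\sqrt{1-\kappa^2})$ without raising the worst-case total loss. For smooth nonlinear problems in multiple shooting form, its loss bound holds locally up to a term of higher order.

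**Key words.** real-time iteration, shrinking horizon, loss of optimality, Newton-type optimization, oracle complexity, direct multiple shooting

**AMS subject classifications.** 49M15, 49N35, 65K05, 90C55, 90C60, 93B45

## 1. Introduction

The *real-time iteration* scheme of Diehl, Bock, and Schlöder [2] performs one Newton-type iteration per sample, applies the first control, and continues on a horizon that is one stage shorter. If the Hessian approximation has relative error at most $\kappa<1$, the iterates approach optimal feedback at the asymptotic rate $\kappa$, and the loss of optimality is at most quadratic in the first step [2, Theorems 4.1 and 5.1].

Later work has analyzed this scheme and its relatives in depth. Stability on moving horizons is treated in [3, 12, 17]. Superconvergence of exact Newton steps along the horizon is shown in [13], and error bounds for additional iterations in the preparation phase are given in [6]. Karapetyan et al. [11] bound the closed-loop loss of any optimizer with linear rate $\kappa$ by a multiple of $\kappa/(1-\kappa)$ times a path length. Anderson acceleration has recently been applied to linearly converging SQP-type methods [5]. These results concern particular methods or families of methods. We are not aware of a lower bound for all schemes, or of work on the following question: *with one linearization per sample, what is the least possible loss of optimality, and which scheme attains it?*

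For off-line minimization of a quadratic the answer is classical. Chebyshev iteration [8] and conjugate gradients [10] have the optimal worst-case rate [14]. Their analysis writes the error as a polynomial in one fixed matrix. On a shrinking horizon, however, both the matrix and the solution change after every iteration. Moreover, the error of each intermediate iterate is paid for, because a part of that iterate is applied.

We find that the off-line Chebyshev bound can nevertheless be kept at every sample, with the same constant. In two other respects the real-time problem differs from the off-line one. Momentum with predetermined coefficients cannot be optimal at the first two samples together. Furthermore, the worst cases can be chosen with only two distinct eigenvalues, so that two off-line iterations would solve them exactly.

Several ideas are borrowed. Carrying a lower bound along with the iterate is the principle of geometric descent and quadratic averaging [1, 4]. Our bound uses both ends of the spectrum, as Gauss–Lobatto bounds do [7]. The hard problems combine the resisting oracle of [14] with the classical dilation of a Jacobi matrix to a reflection. A different strengthening of minimax optimality, for off-line methods, is developed in [9].

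**1.1. Real-time schemes and their losses.** As in [2], consider the system $x_{k+1}=f_k(x_k,u_k)$ with $u_k\in\mathbb R^{n_u}$ and the problems $P_k(x_k)$,

$$
\min_{s,q}\ \sum_{i=k}^{N-1}L_i(s_i,q_i)+E(s_N)\quad\text{subject to}\quad s_k=x_k,\quad s_{i+1}=f_i(s_i,q_i).\tag{1.1}
$$

The system is assumed to follow the model once $x_0$ is given. Let $F(q)$ be the objective of $P_0(x_0)$ after elimination of the states. We call $q_i$ the $i$th *block* of $q=(q_0,\dots,q_{N-1})$. Given an initial guess $q^0$ and the applied controls $u_0,\dots,u_{N-1}$, set

$$
F_k^*:=\min\{F(q)\mid q_i=u_i\ \text{for } i<k\},\qquad k=0,\dots,N .
$$

This is the total cost if exact optimal feedback takes over at sample $k$. With $F_{\rm init}:=F(q^0)$, $F_{\rm opt}:=F_0^*$, and $F_{\rm real}:=F_N^*$, define

$$
\ell_k:=F_{k+1}^*-F_k^*,\quad R_k:=F_{\rm real}-F_k^*,\quad \Gamma:=F_{\rm init}-F_{\rm real},\quad G:=F_{\rm init}-F_{\rm opt}.
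$$

The *stage loss* $\ell_k\ge0$ is caused by $u_k$. The *remaining loss* $R_k=\sum_{j\ge k}\ell_j$ compares the closed loop with the solution of $P_k(x_k)$, and $R_0$ is the loss of optimality studied in [2]. The *gain* $\Gamma$ is at most $G$.

The class $\mathcal P_\kappa$, $0<\kappa<1$, consists of the problems in which $F$ is quadratic with Hessian $H$ and a matrix $B\succ0$ is given with

$$
(1-\kappa)B\preceq H\preceq(1+\kappa)B.\tag{1.2}
$$

Here $B$ is the reduced Hessian approximation. For strictly convex linear-quadratic problems, condition (4.1a) of [2] implies (1.2), because the iteration matrix there has the same nonzero eigenvalues as $I-B^{-1}H$. The class is the local model of a nonlinear problem whose second derivatives are not evaluated.

A *real-time scheme* is any deterministic rule that knows $\kappa$, $N$, $B$, and $q^0$ and acts as follows in each sample $k$: it evaluates $F$ and $\nabla F$ at one point of its choice and then selects $u_k$. Memory and arithmetic are not restricted.

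Throughout, we write

$$
\kappa=\frac1{\cosh\theta},\quad \nu:=\sqrt{1-\kappa^2}=\tanh\theta,\quad \rho:=e^{-\theta}=\frac{\kappa}{1+\nu},\quad \tau_n:=\cosh n\theta,\quad \mu_\pm:=1\pm\kappa .
$$

Thus $\tau_n$ is the value of the $n$th Chebyshev polynomial at $1/\kappa$. The matrix $\Pi_k$ deletes the first $k$ blocks, and $B_k:=\Pi_kB\Pi_k^T$, $H_k:=\Pi_kH\Pi_k^T$. These submatrices again satisfy (1.2). Both our upper and our lower bounds are governed by the weighted harmonic mean

$$
m(g,\delta):=\frac{g\,\delta}{\nu^2g+\kappa^2\delta}\quad(g,\delta\ge0),\qquad m(0,0):=0 .
$$

It is nondecreasing in each argument and lies between $g$ and $\delta$.

**1.2. Overview.**

- Section 2 determines the worst-case loss of the standard scheme and shows a limitation of fixed momentum.
- Section 3 presents the adaptive scheme.
- Section 4 proves its contractivity and the bound $R_k\le G/\tau_{k+1}^2$ on $\mathcal P_\kappa$.
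- Section 5 determines which losses can be forced and proves minimax optimality.
- Section 6 extends the upper bound locally to nonlinear problems.

## 2. Real-time iterations with fixed coefficients

Let $r^k:=\Pi_k\nabla F(q^k)$. For a linear-quadratic problem and a feasible initial trajectory, the scheme of [2] reads

$$
q^{k+1}=q^k-\Pi_k^TB_k^{-1}r^k,\qquad u_k=q_k^{k+1}.\tag{2.1}
$$

**PROPOSITION 2.1** (loss of the standard scheme). *On $\mathcal P_\kappa$, scheme (2.1) satisfies $R_k\le\kappa^{2k+2}G$. For each $k$, equality occurs for a problem with $G>0$.*

*Proof.* We use the descent argument familiar from suboptimal predictive control [16]. The matrix $I-B_k^{-1}H_k$ has $H_k$-norm at most $\kappa$, so
$$F(q^{k+1})-F_k^*\le\kappa^2\big(F(q^k)-F_k^*\big).$$
The values $F_k^*$ are nondecreasing and the values $F(q^k)$ are nonincreasing, which gives the bound. Equality holds if $B=I$, $H=\mu_-I$, and the initial error lies in block $k$. ∎

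It is natural to add momentum. For $N=2$, $n_u=1$, and $B=I$, consider

$$
q^1=q^0-c_0\nabla F(q^0),\qquad u_0=q_0^1,\qquad u_1=q_1^1-c_1\nabla F(q^1)_1-c_2\nabla F(q^0)_1,\tag{2.2}
$$

with coefficients depending only on $\kappa$. This includes the truncated heavy ball [15] and Chebyshev iterations.

**PROPOSITION 2.2** (limitation of fixed momentum). *If (2.2) satisfies $R_0\le\kappa^2G$ on all such problems in $\mathcal P_\kappa$, then $R_1\ge\kappa^4G>0$ on one of them.*

*Proof.* Take $H=\mu_\pm I$ and $\nabla F(q^0)=(1,0)$. The hypothesis gives $|1-c_0\mu_\pm|\le\kappa$, hence $c_0=1$.

Next take $H=\left(\begin{smallmatrix}1&\kappa\\ \kappa&1\end{smallmatrix}\right)$ and $\nabla F(q^0)=(0,1)$. Then $\nabla F(q^1)=(-\kappa,0)$ and $R_0=\kappa^2G+c_2^2/2$, hence $c_2=0$.

Finally, $H=\mu_\pm I$ and $\nabla F(q^0)=(0,1)$ give $R_1=\kappa^2(1-c_1\mu_\pm)^2G$. This is at least $\kappa^4G$ for one of the signs. ∎

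Within the family (2.2), faster contraction therefore costs a larger worst-case total loss. We avoid this conflict by choosing the coefficients from the observed gradients.

## 3. Adaptive real-time iterations

The information carried from one sample to the next must remain valid when a block is deleted. Orthogonality relations, on which conjugate gradients rely, do not have this property, but semidefinite inequalities do. In sections 3.1 and 3.2 we omit the index $k$, and $\sum$ denotes summation over the two signs.

**3.1. Certificates.** By (1.2), the matrices $M_\pm:=\frac12\big(B\pm(H-B)/\kappa\big)$ are positive semidefinite. They satisfy

$$
\textstyle\sum M_\pm=B,\qquad\sum\mu_\pm M_\pm=H.\tag{3.1}
$$

A *certificate* for $(B,H,r)$ consists of vectors $a_\pm$ and numbers $\alpha_\pm$ such that

$$
a_++a_-=r,\qquad\begin{pmatrix}M_\pm&a_\pm\\ a_\pm^T&\alpha_\pm\end{pmatrix}\succeq0.\tag{3.2}
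$$

Its *gap* is $g:=\frac12\sum\alpha_\pm/\mu_\pm\ge0$. We also set

$$
\textstyle e:=\sum a_\pm/\mu_\pm,\qquad D:=\sum\alpha_\pm/\mu_\pm^2-e^TB^{-1}e .
$$

**LEMMA 3.1.** *For every certificate, $D\ge0$ and $r^Tv-\frac12v^THv\le g$ for all $v$. Deleting a block from $B$, $H$, $r$, and $a_\pm$ yields a certificate with the same gap.*

*Proof.* Evaluate the two quadratic forms in (3.2) at $(B^{-1}e,-1/\mu_\pm)$ and add them to obtain $D\ge0$. For the second claim, evaluate them at $(\mu_\pm v,-1)$, divide by $2\mu_\pm$, and add. The last claim holds because principal submatrices inherit semidefiniteness. ∎

If $r$ is the current gradient, the gap thus bounds the cost reduction that is still possible.

**3.2. One step.** Given a certificate, put $\chi:=r^TB^{-1}e$ and

$$
\beta:=\begin{cases}\chi/(\chi+D),&\chi>0,\\ 0,&\chi\le0,\end{cases}\qquad p:=(1-\beta)r+\beta e,\qquad d:=B^{-1}p.\tag{3.3}
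$$

Then $\beta\in[0,1]$, and $p=\sum c_\pm a_\pm$ with $c_\pm:=1-\beta+\beta/\mu_\pm$. The step is $-d$. The next gradient evaluation reveals $h:=Hd$ as a difference of gradients, and with it

$$
\delta:=r^Td-\tfrac12d^Th,\qquad b_\pm:=\tfrac12\big(p\pm(h-p)/\kappa\big).\tag{3.4}
$$

Here $\delta$ is the decrease of $F$, and $b_\pm=M_\pm d$. The certificate is updated by

$$
\begin{aligned}
a_\pm'&:=(1-tc_\pm)a_\pm+(t-\mu_\pm)b_\pm,\\
\alpha_\pm'&:=(1-tc_\pm)^2\alpha_\pm+2(1-tc_\pm)(t-\mu_\pm)\,a_\pm^Td+(t-\mu_\pm)^2\,b_\pm^Td,
\end{aligned}\tag{3.5}
$$

where

$$
t:=\frac{\nu^2g}{\nu^2g+\kappa^2\delta}\qquad(t:=1\ \text{if}\ g=\delta=0).\tag{3.6}
$$

In the first sample no certificate is available. There we take $p:=r$ and $d:=B^{-1}r$, keep (3.4), and set

$$
a_\pm':=\mp\kappa b_\pm,\qquad\alpha_\pm':=\kappa^2\,b_\pm^Td.\tag{3.7}
$$

**3.3. The adaptive real-time iteration algorithm.** Start with $k=0$.

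1. *Preparation.* Evaluate the gradient at $q^k$. If $k=0$, set $p^0:=r^0$. Otherwise complete step $k-1$ with $h:=r^{k-1}-\Pi_{k-1}\nabla F(q^k)$, using (3.7) if $k=1$ and (3.5)–(3.6) if $k>1$. Then delete the leading block of the new vectors $a_\pm$ and compute $p^k$ from (3.3).
2. *Feedback response.* Set $q^{k+1}:=q^k-\Pi_k^TB_k^{-1}p^k$ and apply $u_k:=q_k^{k+1}$.
3. *Transition.* Stop if $k=N-1$. Otherwise increase $k$ and return to step 1.

The scheme differs from (2.1) only in the right-hand side $p^k$. It requires one more solve with the already factorized $B_k$, one more block of the gradient, and storage for a fixed number of vectors.

We write $\delta_k:=F(q^k)-F(q^{k+1})$, and $g_k$ for the gap after completion of step $k$. The last step is completed only in the analysis.

## 4. Contractivity of the adaptive iterations

**LEMMA 4.1** (gap inequality). *Assume (1.2), let a certificate with gap $g$ be given, and define the step by (3.3). For every $t\in[0,1]$, formula (3.5) yields a certificate for $(B,H,r-Hd)$ whose gap $g'$ satisfies*

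$$
g'+\delta\le\frac{(1-t)^2}{\kappa^2}\,g+\frac{t^2}{\nu^2}\,\delta.\tag{4.1}
$$

*Moreover, $0\le\delta\le g$. The choice (3.6) minimizes the right-hand side and gives*

$$
g'+\delta\le m(g,\delta).\tag{4.2}
$$

*The initialization (3.7) yields a certificate for $(B,H,r-Hd)$ with $g'=\kappa^2\delta/\nu^2$.*

*Proof. Validity.* The updated matrices in (3.2) arise from the old ones by congruence with
$$\begin{pmatrix}I&(t-\mu_\pm)d\\0&1-tc_\pm\end{pmatrix}.$$
Furthermore, $\sum a_\pm'=r-tp+tp-h=r-h$.

In the case (3.7), the matrices are $(I,\mp\kappa d)^TM_\pm(I,\mp\kappa d)$, and again $\sum a'_\pm=r-h$. Since $\nu^2/\mu_\pm=2-\mu_\pm$, (3.1) then gives $2\nu^2g'=\kappa^2(2d^TBd-d^THd)=2\kappa^2\delta$.

*The new gap.* After a linear change of variables we may assume $B=I$, so that $d=p=\sum c_\pm a_\pm$. Expanding (3.5) in $t$ and using (3.1), we find $g'=g-\delta-tA_1+t^2A_2$, where

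$$
A_1=\sum\frac{c_\pm\alpha_\pm}{\mu_\pm}-e^Td,\qquad A_2=\frac12\sum\frac{c_\pm^2\alpha_\pm-2c_\pm a_\pm^Td+d^TM_\pm d}{\mu_\pm}.
$$

Put $\xi:=1-\kappa^2(1-\beta)$. From $\nu^2/\mu_\pm=2-\mu_\pm$ one obtains

$$
\nu^2c_\pm^2=2\xi c_\pm-1+\kappa^2(1-\beta)^2,\qquad\nu^2c_\pm/\mu_\pm=c_\pm-1+\xi/\mu_\pm .
$$

Substituting these three identities into $A_2$, the terms in $\|d\|^2$ cancel and

$$
\nu^2A_2=\xi A_1+\delta-\big(1-\kappa^2(1-\beta)^2\big)g .
$$

The definitions also give $A_1=2(1-\beta)g+W$ with $W:=\beta D-(1-\beta)\chi$. If $\chi>0$, then $W=0$. Otherwise $W\ge0$ and $\xi=\nu^2$. In both cases $\xi W=\nu^2W$, and we arrive at

$$
g'+\delta=\Big((1-t+\beta t)^2-\frac{\beta^2t^2}{\nu^2}\Big)g+\frac{t^2}{\nu^2}\,\delta-t(1-t)W .
$$

Because $\kappa^2+\nu^2=1$, the Cauchy–Schwarz inequality yields
$$(1-t+\beta t)^2\le(1-t)^2/\kappa^2+\beta^2t^2/\nu^2 .$$
This proves (4.1).

*Choice of $t$.* For $t=1$, (4.1) reads $0\le g'\le\kappa^2\delta/\nu^2$, so $\delta\ge0$. Lemma 3.1 gives $\delta\le g$. Minimizing over $t$ leads to (3.6) and (4.2). ∎

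**THEOREM 4.2** (contractivity and loss of optimality). *For every problem in $\mathcal P_\kappa$, the adaptive scheme satisfies $F(q^{k+1})\le F(q^k)$ and*

$$
R_k\le F(q^{k+1})-F_k^*\le\frac{F_{\rm init}-F_k^*}{\tau_{k+1}^2}\le\frac{G}{\tau_{k+1}^2},\qquad k=0,\dots,N-1.\tag{4.3}
$$

*In addition, $F(q^{k+1})-F_k^*\le g_k$.*

*Proof.* Monotonicity and the last claim follow from Lemmas 3.1 and 4.1. Monotonicity gives the first inequality in (4.3).

Since (3.6) minimizes the right-hand side of (4.1), the gap $g_k$ also obeys that bound with $t_k:=\nu\coth((k+1)\theta)\in(0,1]$ in place of $t$. Writing $S_k:=\sinh k\theta$, we have

$$
\frac{1-t_k}{\kappa}=\frac{S_k}{S_{k+1}},\qquad\frac{t_k^2}{\nu^2}-1=\frac1{S_{k+1}^2}.
$$

Therefore

$$
S_{k+1}^2\,g_k\le S_k^2\,g_{k-1}+\delta_k.\tag{4.4}
$$

For $k=0$ this holds without the first term on the right, because $S_1=\nu/\kappa$. Summation yields
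$$S_{k+1}^2\big(F(q^{k+1})-F_k^*\big)\le S_{k+1}^2\,g_k\le F_{\rm init}-F(q^{k+1}).$$
Add $F(q^{k+1})-F_k^*$ to both sides and use $1+S_{k+1}^2=\tau_{k+1}^2$. ∎

*Remark.* For $k=0$, the bound (4.3) is $\kappa^2G$, as for the standard scheme. For $k\ge1$ it is strictly smaller than $\kappa^{2k+2}G$, and it is at most $4\rho^{2k+2}G$. For example, if $\kappa=0.8$, then $\rho=0.5$, and the bound on $R_9/G$ drops from about $1.2\cdot10^{-2}$ to $3.8\cdot10^{-6}$.

## 5. Comparison with arbitrary real-time schemes

Given $\hat G\ge0$, call a sequence $\hat\ell_0,\dots,\hat\ell_{N-1}$ *admissible for $\hat G$* if

$$
\hat g_0=\kappa^2\hat G,\qquad0\le\hat\ell_k\le\hat g_k,\qquad\hat g_{k+1}=m(\hat g_k,\hat\ell_k)-\hat\ell_k.\tag{5.1}
$$

One may regard $\hat g_k$ as the budget of an adversary at sample $k$. We show that every admissible sequence can be forced, and that nothing worse can be forced on the adaptive scheme.

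**THEOREM 5.1** (unavoidable losses). *Let $n_u\ge2N+2$, and let $(\hat\ell_k)$ be admissible for $\hat G$. For every real-time scheme there is a problem in $\mathcal P_\kappa$ with $B=I$, with the spectrum of $H$ contained in $\{1-\kappa,1+\kappa\}$, and with $G=\hat G$, on which $\ell_k\ge\hat\ell_k$ for all $k$.*

*Proof.* Let $K$ be the first index with $\hat\ell_K\in\{0,\hat g_K\}$, or $K=N-1$ if there is none. All later $\hat\ell_k$ vanish. We may raise $\hat\ell_K$ to $\hat g_K$, since this only strengthens the claim.

*The problem.* We use orthonormal vectors $v_0,\dots,v_K,z_0,\dots,z_K$, to be chosen later. Each $v_j$ is supported in block $N-1$, and $z_j$ is supported in block $j$. Let $\mathcal W$ be their span. For angles $\phi_j\in(0,\pi/2)$, define a second orthonormal basis of $\mathcal W$ by $o_0:=v_0$, $o_K':=z_K$, and

$$
o_j':=\cos\phi_j\,z_j+\sin\phi_j\,v_{j+1},\qquad o_{j+1}:=-\sin\phi_j\,z_j+\cos\phi_j\,v_{j+1}\qquad(j<K).
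$$

The reflection $J:=I-\sum_{j=0}^K(o_j-o_j')(o_j-o_j')^T$ exchanges $o_j$ and $o_j'$. Put $q^0:=0$ and

$$
H:=I-\kappa J,\qquad F(q):=\tfrac12q^THq-\nu\sqrt{2\hat G}\;v_0^Tq .
$$

This is a problem of type (1.1). Let the state record the controls, so that $s_N=q$, and take $L_i=\frac12\|q_i\|^2$ and $E(s)=F(s)-\frac12\|s\|^2$. Omitting the curvature of $E$ gives $B=I$. A first order linearization of (1.1) at any point then reveals no more than one evaluation of $F$ and $\nabla F$.

*Optimal values.* For $k\le K+1$ let
$$V_k:=-\min\{F(q)\mid q\in\mathcal W,\ q\perp z_0,\dots,z_{k-1}\}.$$
In the coordinates $X_j:=o_j^Tq$ and $Y_j:=o_j'^Tq$ on $\mathcal W$,
$$q^THq=\sum_{j=0}^K\big(X_j^2+Y_j^2-2\kappa X_jY_j\big).$$
The condition $q\perp z_j$ means $X_{j+1}=Y_j\cot\phi_j$ for $j<K$, and $Y_K=0$ for $j=K$. For $\sigma\ge0$,

$$
\min_Y\big(X^2+(1+\sigma)Y^2-2\kappa XY\big)=\psi(\sigma)X^2,\qquad\psi(\sigma):=\frac{\sigma+\nu^2}{\sigma+1}.
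$$

Eliminating the variables backward thus gives $V_k=\Theta_k(0)$ for $k\le K$ and $V_{K+1}=\Theta_K(\infty)$, where

$$
\Theta_0(\sigma):=\frac{\nu^2\hat G}{\psi(\sigma)},\qquad\Theta_{k+1}(\sigma):=\Theta_k\big(\psi(\sigma)\cot^2\phi_k\big).\tag{5.2}
$$

*Choice of the angles.* We show inductively that the angles can be chosen so that

$$
\Theta_k(\sigma)=V_k-\hat g_k\frac{\sigma}{\sigma+\sigma_k}\quad\text{for some }\sigma_k>0.\tag{5.3}
$$

For $k=0$ this holds with $V_0=\hat G$ and $\sigma_0=\nu^2$. For $k<K$ choose $\cot^2\phi_k:=\sigma_k\hat\ell_k/\big(\nu^2(\hat g_k-\hat\ell_k)\big)$. Then

$$
\Theta_{k+1}(\sigma)=V_k-\frac{\hat g_k\hat\ell_k\,\psi(\sigma)}{\hat\ell_k\psi(\sigma)+\nu^2(\hat g_k-\hat\ell_k)} .
$$

This is a Möbius function with a negative pole. Its values at $0$ and $\infty$ are $V_k-\hat\ell_k$ and $V_k-m(\hat g_k,\hat\ell_k)$. Hence (5.3) holds for $k+1$, and $V_k-V_{k+1}=\hat\ell_k$. Finally, (5.3) gives $V_K-V_{K+1}=\hat g_K=\hat\ell_K$.

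*Choice of the vectors.* Let $y^k$ be the point at which the scheme evaluates in sample $k$. For $k\le K$, once $y^k$ is known, choose $v_k$ and, if $k\ge1$, also $z_{k-1}$. Choose $z_K$ immediately after $u_K$ has been applied. Each new vector is taken orthogonal to all evaluation points so far and to all vectors chosen before. In addition, $z_j$ is taken orthogonal to $u_j$ within block $j$. These are at most $2N+1$ linear conditions in a block, so the choice is possible.

For $k\le K$, the point $y^k$ is orthogonal to $o_j$ and $o_j'$ for all $j\ge k$. Hence $Jy^k$ involves only vectors that have already been chosen. After sample $K$ the problem is completely fixed. All answers given to the scheme are therefore those of the final $F$.

*The losses.* The spaces $\mathcal W$ and $\mathcal W^\perp$ are invariant under $H$ and under the projection onto each block. Thus $F_k^*$ is the sum of two minima, one in each space. The minimum in $\mathcal W^\perp$ vanishes for $k=0$ and is nondecreasing in $k$. Since $u_j\perp z_j$, the minimum in $\mathcal W$ equals $-V_k$ for $k\le K$ and is at least $-V_{K+1}$ for $k=K+1$. It follows that $G=V_0=\hat G$ and $\ell_k\ge V_k-V_{k+1}=\hat\ell_k$ for $k\le K$. ∎

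**THEOREM 5.2** (minimax optimality). *Run the adaptive scheme on any problem in $\mathcal P_\kappa$ with horizon $N$. Then there are $\hat G\ge0$ and a sequence $(\hat\ell_k)$ admissible for $\hat G$ such that*

$$
\Gamma=\hat G-\sum_{j=0}^{N-1}\hat\ell_j,\qquad R_k\le\sum_{j=k}^{N-1}\hat\ell_j\quad(k=0,\dots,N-1).\tag{5.4}
$$

*Consequently, let $\mathcal C(\Gamma,R_0,\dots,R_{N-1})$ be any function that is nonincreasing in $\Gamma$ and nondecreasing in each $R_k$. Among all real-time schemes, the adaptive scheme minimizes the supremum of $\mathcal C$ over the problems in $\mathcal P_\kappa$ with horizon $N$ and arbitrary control dimension.*

*Proof.* Put $\Lambda_k:=F(q^{k+1})-g_k$ for $k<N$ and $\Lambda_N:=F_{\rm real}$. Define
$$\hat G:=F_{\rm init}-\Lambda_0,\qquad\hat\ell_k:=\Lambda_{k+1}-\Lambda_k .$$
Theorem 4.2 gives $\Lambda_k\le F_k^*$, and (5.4) follows.

It remains to check admissibility. We have $\hat G=\delta_0+g_0=g_0/\kappa^2$ and $\hat\ell_{N-1}=g_{N-1}$. For $k<N-1$, abbreviate $g=g_k$, $\delta=\delta_{k+1}$, and $\ell=\hat\ell_k$, so that $g_{k+1}=g-\delta-\ell$. Inequality (4.2) states that $g-\ell\le m(g,\delta)$. Since $m(g,\delta)\le g$ and $\delta,g_{k+1}\ge0$, we get $0\le\ell\le g$. For $g>0$, clearing the denominator turns (4.2) into

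$$
g\,(g-\delta-\ell)\le\kappa^2(g-\delta)(g-\ell).\tag{5.5}
$$

This inequality is symmetric in the decrease $\delta$ of the cost and the increase $\ell$ of the lower bound. Hence also $g-\delta\le m(g,\ell)$, that is,

$$
g_{k+1}\le m(g_k,\hat\ell_k)-\hat\ell_k .
$$

The same holds trivially for $g=0$. By monotonicity of $m$, induction gives $\hat\ell_k\le g_k\le\hat g_k$, so the sequence is admissible.

Now take any other scheme. Theorem 5.1 provides a problem on which its remaining losses are at least $\sum_{j\ge k}\hat\ell_j$ and its gain is at most $\hat G-\sum_j\hat\ell_j$. By (5.4), its value of $\mathcal C$ on that problem is at least the value attained by the adaptive scheme on the given one. ∎

**COROLLARY 5.3** (sharpness). *Let $n_u\ge2N+2$. For every real-time scheme there are problems in $\mathcal P_\kappa$ with $B=I$ and spectrum of $H$ in $\{1\pm\kappa\}$ as follows.*

(a) *For each $k$ there is a problem with $R_k>0$ and $R_k\ge(F_{\rm init}-F_k^*)/\tau_{k+1}^2$.*

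(b) *There is a single problem with $R_k\ge G/(8\tau_{k+1}^2)>0$ for all $k=0,\dots,N-1$.*

*Proof.* For (a), use the construction of Theorem 5.1 with $K=k$, $\hat G=1$, and all $\phi_j=\pi/4$. We have $\psi(0)=\nu\tanh\theta$ and $\psi(\infty)=\nu\coth\theta$. The map $\psi$ sends $\nu\tanh a$ to $\nu\tanh(a+\theta)$ and $\nu\coth a$ to $\nu\coth(a+\theta)$. Thus (5.2) gives
$$V_k=\nu\coth((k+1)\theta),\qquad V_{k+1}=\nu\tanh((k+1)\theta).$$
Therefore $R_k\ge V_k-V_{k+1}=V_k/\tau_{k+1}^2$, while $F_{\rm init}-F_k^*\le V_k$.

For (b), take $\hat G=1$, $\hat\ell_k=\frac12(1-\rho^2)\hat g_k$ for $k<N-1$, and $\hat\ell_{N-1}=\hat g_{N-1}$. Since $\rho^2=(1-\nu)/(1+\nu)$, recursion (5.1) gives $\hat g_{k+1}=\rho^2\hat g_k$. Hence $R_k\ge\frac12\hat g_k=\frac12\kappa^2\rho^{2k}G$. The claim follows from $\kappa\ge\rho$ and $\tau_{k+1}\ge\frac12\rho^{-k-1}$. ∎

*Remark 1.* Off-line, two gradient steps of lengths $1/\mu_+$ and $1/\mu_-$ solve these problems exactly. By (b), in real time they can keep any scheme within a factor of 8 of the bound $G/\tau_{k+1}^2$ at all samples together.

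*Remark 2.* By (a) with $k=0$ and Proposition 2.1, the standard scheme of [2] is already minimax optimal for the single criterion $R_0/G$. For $R_k/G$ with $k\ge1$ it is not.

## 6. Nonlinear problems and multiple shooting

We now allow nonlinear, twice continuously differentiable $f_i$, $L_i$, and $E$, infeasible iterates, and a Hessian approximation that varies with the iterate.

**6.1. The scheme.** Let $w=(s,q)$ be the primal variables of $P_0(x_0)$, let $\Phi(w)$ be its objective, and let
$$\gamma(w):=\big(x_0-s_0,\ f_0(s_0,q_0)-s_1,\ \dots,\ f_{N-1}(s_{N-1},q_{N-1})-s_N\big).$$
The partial Jacobian $\gamma_s$ is always invertible. Let $\mathbf B(w)$ be a symmetric block diagonal Hessian approximation, for instance of Gauss–Newton type. Define

$$
Z(w):=\begin{pmatrix}-\gamma_s^{-1}\gamma_q\\ I\end{pmatrix},\qquad r(w):=Z(w)^T\nabla\Phi(w),\qquad B(w):=Z(w)^T\mathbf B(w)Z(w).
$$

For an initial guess $w^0$, set $\eta:=\|r(w^0)\|+\|\gamma(w^0)\|^{1/2}$ and $\eta_k:=\rho^k\eta$. Norms are Euclidean. We run the algorithm of section 3.3 with $r(w^k)$ in place of $\nabla F(q^k)$, with $B(w^k)$ in place of $B$, and with two further changes.

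First, the step $\Delta w^k=w^{k+1}-w^k$ solves

$$
\begin{aligned}
&\min_{\Delta w}\ \tfrac12\Delta w^T\mathbf B(w^k)\Delta w+(p^k)^T\Pi_k\Delta q\\
&\text{subject to}\quad\gamma(w^k)+\gamma'(w^k)\Delta w=0,\qquad\Delta q_i=0\quad(i<k),
\end{aligned}\tag{6.1}
$$

and $u_k:=q_k^{k+1}$ is applied. The formulas of section 3.2 continue to use $d=B_k^{-1}p^k$.

Second, when step $k$ is completed, $\delta$ from (3.4) is replaced by $\max\{\delta,0\}$, and $\eta_k^{5/2}$ is added to both numbers $\alpha'_\pm$.

By induction, the constraints of (6.1) give $s_i^{k+1}=x_i$ for $i\le k$. Thus (6.1) is a quadratic program on the shrunken horizon with the initial value embedding of [2]. For $p^k=\Pi_kr(w^k)$ it produces the standard real-time step.

**6.2. Local contractivity.** Assume that there are $C_0\ge1$ and $0\le\kappa'<\kappa$ such that the following hold for all $w=(s,q)$ in the ball $\mathcal D:=\{\|w-w^0\|\le1/C_0\}$.

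- **(A1)** The matrices $\gamma'$, $\gamma_s^{-1}$, and $\mathbf B$ have norm at most $C_0$. The maps $\gamma'$, $B$, and $\nabla^2F$ are Lipschitz with constant $C_0$, and $\|r(w)-\nabla F(q)\|\le C_0\|\gamma(w)\|$.
- **(A2)** $B(w)\succeq I/C_0$ and $(1-\kappa')B(w)\preceq\nabla^2F(q)\preceq(1+\kappa')B(w)$.

On a fixed horizon, (A1) holds for some $C_0$ whenever the data are $C^3$ and $\mathbf B$ is locally Lipschitz. By (A2), $F$ is strongly convex on the ball $\{\|q-q^0\|\le1/C_0\}$. In this section the minima $F_k^*$ are taken within that ball.

**THEOREM 6.1** (local contractivity and loss of optimality). *Under (A1) and (A2) there are $\bar\eta>0$ and $C<\infty$, depending only on $\kappa$, $\kappa'$, and $C_0$, with the following property. If $\eta\le\bar\eta$, then the iterates are well defined, remain in $\mathcal D$, and satisfy*

$$
\|\Delta w^k\|\le C\rho^k\eta,\qquad R_k\le\frac{F_{\rm init}-F_k^*+C\eta^{5/2}}{\tau_{k+1}^2},\qquad k=0,\dots,N-1 .
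$$

*Proof.* Let $\bar\eta\le1$. Strong convexity and (A1) give $G\le C_1\eta^2$, with $C_1$ depending only on $\kappa$ and $C_0$. Put $C_2:=8C_1/(1-\rho^2)^2$. All constants in $O(\cdot)$ depend only on $\kappa$, $\kappa'$, and $C_0$. In step $k$, the matrices $B_k$ and $H_k$ are the trailing submatrices of $B(w^k)$ and $\nabla^2F(q^k)$.

We prove the following statements by induction:

- $w^k\in\mathcal D$ and $\|\gamma(w^k)\|\le\eta_k^{7/4}$.
- If $k\ge1$, the stored data form a certificate for $(B_k,H_k,\Pi_kr(w^k))$ with gap $g_{k-1}\le C_2\eta_k^2$.

They hold for $k=0$. Assume that they hold up to index $k$.

*Size of the step.* For $k\ge1$, (3.2) gives $\|a_\pm\|^2\le\|M_\pm\|\alpha_\pm$, so $a_\pm$, $p^k$, and $d$ are $O(\eta_k)$. For $k=0$ we have $\|p^0\|\le\eta$. Eliminating $\Delta s$ from (6.1) yields

$$
\Pi_k\Delta q^k=-d+O(\eta_k^{7/4}),\qquad\Delta w^k=O(\eta_k).
$$

For small $\bar\eta$, summing the steps shows $w^{k+1}\in\mathcal D$. The linearized constraints give $\|\gamma(w^{k+1})\|=O(\eta_k^2)$, which is at most $\eta_{k+1}^{7/4}$ for small $\bar\eta$. By (A1), the observed gradient difference therefore satisfies $h=H_kd+O(\eta_k^{7/4})$.

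*Validity of the certificate.* Mark with a tilde the quantities obtained from $H_kd$ in place of $h$, with the value $t\in[0,1]$ actually used and without the added term $\eta_k^{5/2}$. Lemma 4.1 applies to them. In particular $\tilde\delta\ge0$. Since $t$ and $c_\pm$ are bounded,

$$
a_\pm'=\tilde a_\pm'+O(\eta_k^{7/4}),\qquad\alpha_\pm'=\tilde\alpha_\pm'+\eta_k^{5/2}+O(\eta_k^{11/4}).\tag{6.2}
$$

Both the value $\delta$ used by the algorithm and the true decrease $F(q^k)-F(q^{k+1})$ equal $\tilde\delta+O(\eta_k^{11/4})$.

Let $M_\pm(w)$ be formed from $B(w)$ and $\nabla^2F(q)$ on the blocks $k,\dots,N-1$. By (A2), $M_\pm(w)\succeq\frac{1-\kappa'/\kappa}{2C_0}I$, so the inverses are bounded and Lipschitz. Taking Schur complements in (3.2) and using (6.2), we obtain for small $\bar\eta$

$$
a_\pm'^TM_\pm(w^{k+1})^{-1}a_\pm'\le\tilde\alpha_\pm'+O(\eta_k^{11/4})\le\alpha_\pm' .
$$

The identity $a_+'+a_-'=\Pi_kr(w^k)-h=\Pi_kr(w^{k+1})$ is exact. The new data thus form a certificate at $w^{k+1}$, both before and after deletion of block $k$.

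*Decay of the gap.* For $k\ge1$, the value $t$ minimizes the right-hand side of (4.1) formed with $\delta$. It therefore minimizes the one formed with $\tilde\delta$ up to $O(\eta_k^{11/4})$. Since $S_{k+1}^2=O(\rho^{-2k})$, the derivation of (4.4), including the case $k=0$, now gives

$$
S_{k+1}^2\,g_k\le S_k^2\,g_{k-1}+F(q^k)-F(q^{k+1})+O(\rho^{k/2}\eta^{5/2}).
$$

The errors are summable, and hence

$$
S_{k+1}^2\,g_k\le F_{\rm init}-F(q^{k+1})+O(\eta^{5/2}).\tag{6.3}
$$

For small $\bar\eta$ the right-hand side is at most $2C_1\eta^2$. Together with $S_{k+1}\ge\frac12(1-\rho^2)\rho^{-k-1}$, this yields $g_k\le C_2\eta_{k+1}^2$ and closes the induction.

*Loss of optimality.* We have $\Pi_k\nabla F(q^{k+1})=O(\eta_k)$. By strong convexity, the minimizer defining $F_k^*$ lies within $O(\eta_k)$ of $q^{k+1}$. Taylor expansion at $q^{k+1}$ and Lemma 3.1 give
$$F(q^{k+1})-F_k^*\le g_k+O(\eta_k^{11/4}).$$
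Combining this with (6.3) as in the proof of Theorem 4.2, we find
$$\tau_{k+1}^2\big(F(q^{k+1})-F_k^*\big)\le F_{\rm init}-F_k^*+O(\eta^{5/2}).$$
Finally, $\tilde\delta\ge0$ in every step, so $F_{\rm real}\le F(q^{k+1})+O(\eta_k^{11/4})$. Since $\tau_{k+1}^2\eta_k^{11/4}=O(\eta^{5/2})$, the claim follows. ∎

*Remark.* In the scenario of [2], the initial guess is optimal for a nominal initial state, from which $x_0$ deviates by some $\varepsilon$. One should then begin with one standard real-time step. For smooth data it leaves a reduced gradient of size $O(\varepsilon)$ and a constraint residual of size $O(\varepsilon^2)$. The adaptive scheme can thus be started on $P_1(x_1)$ with $\eta=O(\varepsilon)$.

## 7. Conclusions

For linear-quadratic problems with a Hessian approximation of known accuracy $\kappa$, recursion (5.1) describes exactly which combinations of gain and remaining losses can be forced on deterministic schemes with one gradient evaluation per sample. One adaptive scheme is minimax optimal for all monotone criteria in these quantities. The upper and lower bounds coincide because inequality (5.5) is symmetric in the progress of the optimizer and the loss available to the adversary. The resulting loss bound persists locally for nonlinear multiple shooting, with constants that depend on the horizon only through the constants in (A1) and (A2).

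Optimality is meant in the worst case and does not imply superiority on every individual problem. The lower bounds use a control dimension that grows with the horizon, and smaller losses may be possible for fixed small dimensions. Inequality constraints and disturbances after the initial one are not covered, as in the theorems of [2].
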